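# Convergence of Deep Epsilon Greedy with Networks that Memorize the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks are often trained until they fit their data exactly. With noisy rewards such a network need not approach the mean reward, and then the convergence proofs for Epsilon Greedy do not apply. We determine what the policy does for a piecewise linear interpolating ReLU network, which in one dimension is the linear spline. With bounded rewards the policy still converges, but to the action whose *worst possible* reward is largest. If all actions share the same bounded noise, the regret is therefore sublinear, although the mean squared error of the networks does not tend to 0. For a two-action problem we find the exact order of the regret. Its exponent solves an eigenvalue equation and improves as exploration is reduced. With Gaussian noise, the regret is linear for every exploration schedule, already in one dimension.

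## 1 Introduction and Related Work

Many automated systems choose actions by predicting rewards and then retrain on the results of their own choices. Epsilon Greedy is the simplest such method. It converges when there is no context (Auer et al., 2002), and with contexts when the reward estimates are consistent (Yang & Zhu, 2002). Rawson & Balan (2021) study the Deep Epsilon Greedy method, which trains one neural network per action on all of that action's samples. Their regret bound, for exploration probability $t^{-p}$, is smallest at $p=1/3$. Their network has as many parameters as samples and minimizes the training error. The error estimate they use needs a bound on the weights, which the training step does not impose. Without it, a network of that size can memorize every reward. We ask where the policy goes when this happens.

Later analyses of Epsilon Greedy also work by showing that a prediction error becomes small (Dann et al., 2022; Liu et al., 2022; Arya & Sriperumbudur, 2023). Interpolating predictors have sublinear regret under explore-then-commit in high-dimensional models where interpolation is consistent (Komiyama & Imaizumi, 2023). When the error does not vanish, Iwazaki et al. (2025) bound a lenient regret, which forgives small gaps. In fixed dimension, nearest neighbor rules and piecewise linear interpolants keep an error comparable to the noise (Cover & Hart, 1967; Belkin et al., 2018; Joshi et al., 2023). This is called tempered overfitting (Mallinar et al., 2022). We know of no earlier sublinear regret bound for a predictor that overfits in this way. We prove one, and find that it depends on training on the greedy samples.

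The mechanism is related to the hot stove effect: a learner avoids what it underestimates and so never corrects the estimate (Denrell & March, 2001). The closest result is that of Sarin & Vahid (1999). Without contexts or exploration, a learner who moves an estimate a fixed fraction toward each new reward ends at a maximin action. With sample means, Epsilon Greedy prefers a riskless action to a risky one of equal mean (Haupt & Narayanan, 2022). Our learner forgets nothing, and each sample affects a shrinking region of contexts. This leads to a fragmentation process, and we borrow from that subject the sums of powers of fragment sizes and the Malthusian exponent (Brennan & Durrett, 1987; Bertoin, 2006).

## 2 Algorithm

There are $K\ge2$ actions. The vectors $(X_t,Y_t^1,\dots,Y_t^K)$ of context and rewards are i.i.d. The context lies in $[0,1]^m$ and has density at most $D$. We write $|S|$ for volume.

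Fix a triangulation $\mathcal T$ of the cube into $n_0$ simplices. Each action $j$ has its own partition into simplices, called *$j$-cells*, which starts as $\mathcal T$. Its network starts as a constant $\nu_j\in[0,1]$. For a simplex $S$ with barycentric coordinates $\lambda_0,\dots,\lambda_m$ and an interior point $X$, define

$$
\operatorname{tent}_{S,X}(x)=\operatorname{ReLU}\Big(\min_{0\le i\le m}\frac{\lambda_i(x)}{\lambda_i(X)}\Big).
$$

This is the finite element hat function written as a ReLU network (He et al., 2020). It has $O(m^2)$ weights and $\lceil\log_2(m+1)\rceil+1$ hidden layers. It equals 1 at $X$ and vanishes off the interior of $S$. It is affine on each *child* $S_i$, the simplex obtained by replacing vertex $i$ of $S$ with $X$. Note that $|S_i|=\lambda_i(X)|S|$.

> **Algorithm 1: Interpolating Deep Epsilon Greedy**
>
> **Input:** $\mathcal T$, initial values $\nu_j$, deterministic schedule $\epsilon_t\in[0,1]$
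>
> **Output:** actions $I_1,I_2,\dots$
>
> **Begin:** Set $\Phi_{j,1}\equiv\nu_j$. For $t=1,2,\dots$:
>
> 1. Observe $X_t$ and draw $\rho_t$ uniformly from $\{1,\dots,K\}$.
> 2. With probability $\epsilon_t$, explore: $I_t=\rho_t$. Otherwise play greedily: $I_t$ is the least maximizer of $\Phi_{j,t}(X_t)$.
> 3. Let $j=I_t$, observe $Y_t^j$, and let $S$ be the $j$-cell containing $X_t$.
> 4. Train: $\Phi_{j,t+1}=\Phi_{j,t}+(Y_t^j-\Phi_{j,t}(X_t))\operatorname{tent}_{S,X_t}$. Split $S$ into its children. The other networks are unchanged.

Almost surely $X_t$ is interior to its cell. Each network is affine on each of its cells. Its value at a vertex is $\nu_j$ or the reward observed there, and this value never changes. So after $n$ samples the network has $O(m^2n)$ weights and zero training error. For $m=1$ it is the linear spline through the data and the initial vertices. This spline is a minimum weight norm interpolant among networks with one hidden layer (Savarese et al., 2019).

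## 3 Results

Let $\mu_j(x)=\mathbb E(Y^j\mid X=x)$ and $\mu_*=\max_j\mu_j$. Let $N_j(T)$ count the plays of action $j$ in the first $T$ rounds, and set

$$
\operatorname{Reg}(T)=\sum_{t\le T}\big(\mu_*(X_t)-\mu_{I_t}(X_t)\big),\qquad B_T=1+\sum_{t\le T}\epsilon_t .
$$

Positive constants $c,C$ may change from line to line and do not depend on time.

We say that the rewards have *floors* $\ell_j$ if they lie in $[0,1]$, the functions $\ell_j:[0,1]^m\to[0,1]$ are continuous, $Y^j\ge\ell_j(X)$ almost surely, and

$$
q(\eta):=\inf_{j,x}\ \mathbb P\big(Y^j\le \ell_j(x)+\eta\mid X=x\big)>0\quad\text{for every }\eta>0 .
$$

For example, rewards in $[0,1]$ of the form $\mu_j(X)+\sigma_j(X)\xi$ have floors if $\mu_j$ and $\sigma_j\ge0$ are continuous and $\xi$ is bounded and independent of $X$. Let $\ell_*=\max_j\ell_j$. An action with $\ell_j(x)=\ell_*(x)$ is *maximin* at $x$. Set $\Gamma_t=\ell_*(X_t)-\ell_{I_t}(X_t)$.

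**Theorem 3.1 (the policy becomes maximin).** *Assume the rewards have floors.*

*(a) Let every $\nu_j=1$, and let $\omega$ be the largest oscillation of a floor on a simplex of $\mathcal T$. Let $Z_T=\#\{t\le T:\Gamma_t>2\omega\}$. There are $C$ and $\beta\in(0,1)$ such that, for every schedule,*

$$
\mathbb E Z_T\le C\,T^{\beta}B_T^{1-\beta}.
$$

*If $B_T=o(T)$, then $Z_T/T\to0$ almost surely.*

*(b) Let $m=1$, $B_T\to\infty$ and $B_T=o(T)$. Then, for any $\mathcal T$ and $\nu_j$, we have $T^{-1}\sum_{t\le T}\Gamma_t\to0$ almost surely.*

*(c) For any $m$, let $\mathcal T_k$ be nested triangulations with mesh tending to 0 and with $o(k!)$ simplices. After round $k!$, rebuild each network from $\mathcal T_k$ and $\nu_j=1$ by replaying all its samples in order. If $B_T=o(T)$, then $T^{-1}\sum_{t\le T}\mathbb E\Gamma_t\to0$.*

**Theorem 3.2 (the networks do not converge).** *Let the contexts be uniform, $\mathbb E(Y^j)^2<\infty$, and $\operatorname{Var}(Y^j\mid X)\ge\sigma^2$. For Algorithm 1 with any schedule,*

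$$
\sum_{t\le 2T}\mathbb E\int(\Phi_{j,t}-\mu_j)^2\,dx\ \ge\ c_m\sigma^2\big(\mathbb E N_j(T)-n_0\big),
$$

*where $c_m>0$ depends only on $m$.*

The next theorem shows that the bound in Theorem 3.1(a) has the correct form. For $h,\tau\in(0,1)$, let $U$ be uniform on $(0,1-\tau)$ and set

$$
A(s)=\begin{pmatrix} h\,\mathbb E(1-U)^s+(1-h)\,\mathbb EU^s & h\,\mathbb EU^s\\[2pt] 2(1-h)/(1+s) & 2h/(1+s)\end{pmatrix}.
$$

**Theorem 3.3 (exact rate).** *Let $m=1$, $K=2$, $\mathcal T=\{[0,1]\}$, and let the contexts be uniform. Action 1 always pays $\tau$, and $\nu_1=\tau$. Action 2 pays a Bernoulli$(h)$ reward independent of the context, and $\nu_2=1$. There is a unique $\beta\in(0,1)$ at which $A(\beta)$ has spectral radius 1. For $\epsilon_t=t^{-p}$ with any $p>0$,*

$$
\mathbb E N_2(T)=\Theta\big(T^\beta B_T^{1-\beta}\big).
$$

**Theorem 3.4 (unbounded noise).** *Let $m=1$ and let the contexts be uniform. Let $Y_t^j=\mu_j(X_t)+\xi_t$, where $\mu_j$ has values in $[0,1]$ and $\xi_t$ is centered and independent of $X_t$. Assume that for some $\kappa,\alpha>0$,*

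$$
-\ln\mathbb P(\xi<-y)\sim\kappa y^\alpha\qquad(y\to\infty).
$$

*Assume that one action has mean at least $\delta>0$ above all others on some interval $J$ of positive length. Then there are $c>0$ and $T_0$ such that $\mathbb E\operatorname{Reg}(T)\ge cT$ for all $T\ge T_0$ and every schedule.*

The tail condition covers Gaussian, Laplace and logistic noise of any positive variance. Theorems 3.2 to 3.4 are proved in the appendix.

Theorem 3.1 rests on the following lemma. Once a cell has a low reward at every vertex, the network is low on the whole cell. The lemma shows that plays made at high predictions keep creating such cells, however those plays are selected.

**Lemma 3.5.** *Let rewards lie in $[0,1]$. Fix an action $j$, a Borel set $Q$, and numbers $0<\eta\le\tau\le1$ and $0<q\le1$ with*

$$
\mathbb P(Y^j\le\tau-\eta\mid X=x)\ge q\quad\text{for }x\in Q.
$$

*Start from any network with values in $[0,1]$ that is affine on its cells, and let $n$ of these cells lie in $Q$. Call a play of $j$ **regular** if the $j$-cell of $X_t$ lies in $Q$ and $\Phi_{j,t}(X_t)\ge\tau$. Let $N_T$ count the plays of $j$ with $X_t\in Q$ up to round $T$, and let $F_T$ count those that are not regular. Then*

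$$
\mathbb EN_T\le C\,T^\beta(1+n+\mathbb EF_T)^{1-\beta},\tag{1}
$$

*where $C$ and $\beta\in(0,1)$ depend only on $m,D,q,\eta$. If $F_T=o(T)$ almost surely, then $N_T=o(T)$ almost surely.*

*Proof of Lemma 3.5.* Call a vertex *low* if $\Phi_j\le\tau-\eta$ there, and *high* otherwise. Let $H(S)$ be the number of high vertices of $S$. Define $r,\zeta,\beta,\theta\in(0,1)$ by

$$
r=q\eta/2,\qquad \zeta=r^{m+1}/2,\qquad (m+1)^{1-\beta}=1+\zeta,\qquad m\theta^\beta=\zeta .
$$

Fix $T$ and $L\in[1,2T]$. We use the potential

$$
\Psi=\sum_{j\text{-cells }S\subset Q}\big(1-r^{H(S)}\big)G(S),\qquad G(S)=\min(1,L|S|)^\beta .
$$

Call a split *wide* if at least two children have volume at least $\theta/L$. The cells of volume at least $\theta/L$ that appear up to round $T$ form a forest. Its leaves have disjoint interiors, so there are at most $L/\theta$ of them. Wide splits are branching nodes of this forest, so there are at most $L/\theta$ wide splits.

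Call a play *good* if it is regular and its split is not wide. Consider a good play in a cell $S$, and write $\lambda_i=\lambda_i(X_t)$. We claim that

$$
G(S_i)\ge\lambda_iG(S),\qquad \sum_iG(S_i)\le(1+\zeta)G(S).\tag{2}
$$

The first bound holds because $G(S_i)\ge\lambda_i^\beta G(S)$. If $L|S|\le1$, the second follows from $\sum_i\lambda_i^\beta\le(m+1)^{1-\beta}$. Otherwise $G(S)=1$, and all children but at most one have $G(S_i)\le\theta^\beta$, which again gives it.

Let $\Lambda$ be the sum of $\lambda_i$ over the high vertices. Then

$$
\tau\le\Phi_{j,t}(X_t)\le\tau-\eta+\Lambda ,
$$

so $\Lambda\ge\eta$. Condition on the past, $X_t$ and $I_t$. These determine whether the play is good. With probability at least $q$ the new vertex is low, and then $H(S_i)=H(S)-1$ for every high vertex $i$. Hence

$$
\mathbb E\sum_i\lambda_ir^{H(S_i)}\ge q\eta\,r^{H(S)-1}=2r^{H(S)} .
$$

By (2),

$$
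\sum_i\big(1-r^{H(S_i)}\big)G(S_i)\le G(S)\Big(\zeta+1-\sum_i\lambda_ir^{H(S_i)}\Big).
$$

So the expected change of $\Psi$ at a good play is at most $(\zeta-r^{H(S)})G(S)\le-\zeta G(S)$.

Any other play of $j$ in $Q$ raises $\Psi$ by at most $m+1$, and the remaining rounds do not change it. Since $\Psi$ starts at most at $n$ and is nonnegative,

$$
\zeta\sum_{\text{good plays}}G(S)\le n+(m+1)(F_T+L/\theta)+M,\tag{3}
$$

where $M$ is a sum of $T$ martingale differences bounded by $m+2$.

Put $v=1/(2(m+1)DT)$. Before round $t$, at most $n+(m+1)N_{t-1}$ of the $j$-cells lie in $Q$. The conditional probability that $X_t$ falls in one of them with volume below $v$ is therefore at most $(n+N_{t-1})/(2T)$. So the number of such rounds is at most $(n+N_T)/2+M'$, where $M'$ is a sum of martingale differences bounded by 1. Every other good play has $G(S)\ge(Lv)^\beta$. Thus

$$
N_T\le F_T+\frac L\theta+\frac{n+N_T}2+M'+(Lv)^{-\beta}\sum_{\text{good plays}}G(S).
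$$

With (3) this gives

$$
N_T\le C(T/L)^\beta(F_T+n+L)+M'',\tag{4}
$$

where $M''$ is a sum of $T$ martingale differences bounded by $C(T/L)^\beta$.

To obtain (1), take $L=1+n+\mathbb EF_T$ and take expectations. If this $L$ exceeds $2T$, then (1) follows from $N_T\le T$.

For the last claim, take $L=\gamma T$ with $\gamma\in(0,1)$ fixed. Azuma's inequality gives $\mathbb P(M''>T^{2/3})\le e^{-cT^{1/3}}$, which is summable in $T$. By Borel–Cantelli and (4), $\limsup N_T/T\le C\gamma^{1-\beta}$ almost surely. Let $\gamma\to0$. ∎

*Proof of Theorem 3.1.* Suppose that actions $j,b$ and a set $Q$ satisfy

$$
\sup_Q\ell_j<\inf_Q\ell_b .\tag{5}
$$

Then Lemma 3.5 applies with $\tau=\inf_Q\ell_b$, $\eta=(\tau-\sup_Q\ell_j)/2$ and $q=q(\eta)$.

(a) If $\Gamma_t>2\omega$, then (5) holds with $j=I_t$, with $b$ maximin at $X_t$, and with $Q$ the simplex of $\mathcal T$ containing $X_t$. There are finitely many such triples. Fix one. Every vertex value of $\Phi_{b,t}$ in $Q$ is at least $\tau$, so $\Phi_{b,t}\ge\tau$ on $Q$ at all times. Hence every greedy play of $j$ in $Q$ is regular, and $F_T$ is at most the number of exploration rounds. That number has mean $B_T-1$ and is $B_T+o(T)$ almost surely. Apply the lemma and sum over the triples. Since $B_T\le 2T$, we may use the largest of their exponents.

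(b) Fix $j$ and $\gamma>0$. By compactness, the set $\{\ell_j\le\ell_*-\gamma\}$ is covered, apart from finitely many points, by finitely many open intervals $Q$ that contain no vertex of $\mathcal T$ and satisfy (5) for some $b$. Fix such a $Q$ of positive probability.

Let $U_t$ be the set of points of $Q$ whose $j$-cell or $b$-cell before round $t$ is not contained in $Q$. Since $B_T\to\infty$, each action is explored infinitely often, and the contexts of those rounds are i.i.d. So the probability mass of the part of $Q$ outside the range of that action's samples in $Q$ tends to 0. Hence the mass of $U_t$ tends to 0 almost surely. By Azuma's inequality and Borel–Cantelli, only $o(T)$ rounds $t\le T$ have $X_t\in U_t$.

On $Q\setminus U_t$ we have $\Phi_{b,t}\ge\tau$, so greedy plays of $j$ there are regular. Thus $F_T=o(T)$, and the lemma gives $N_T=o(T)$. Summing over $j$ and $Q$ gives $\limsup T^{-1}\sum_{t\le T}\Gamma_t\le\gamma$ almost surely. Let $\gamma\to0$.

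(c) Fix $i$, a simplex $Q\in\mathcal T_i$, and $j,b$ satisfying (5). Let $k\ge i$ and $k!<T\le(k+1)!$. Write $n_k$ for the number of simplices of $\mathcal T_k$. After the rebuilding at round $k!$, at most $n_k+mN_{k!}$ of the $j$-cells lie in $Q$, and $\Phi_b\ge\tau$ on $Q$. Apply (1) conditionally on the first $k!$ rounds, and then Jensen's inequality:

$$
\mathbb EN_T\le \mathbb EN_{k!}+CT^\beta\big(n_k+m\,\mathbb EN_{k!}+B_T\big)^{1-\beta}.
$$

Taking $T=(k+1)!$ and using $N_{k!}\le k!$ gives $\mathbb EN_{(k+1)!}=o((k+1)!)$. Substituting this back gives $\mathbb EN_T=o(T)$ along all $T$. As in (a), $\limsup T^{-1}\sum_{t\le T}\mathbb E\Gamma_t$ is at most twice the largest oscillation of a floor on a simplex of $\mathcal T_i$. Let $i\to\infty$. ∎

**Corollary 3.6.** *Let $Y^j=\mu_j(X)+\xi$, where the $\mu_j$ are continuous, $\xi$ is centered and independent of $X$, and $\mu_j(x)+\xi\in[0,1]$ for all $x$. Let $\epsilon_t=t^{-p}$ with $0<p\le1$.*

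*(i) If $m=1$, then $\operatorname{Reg}(T)/T\to0$ almost surely.*

*(ii) For any $m$, with the rebuilding of Theorem 3.1(c), $\mathbb E\operatorname{Reg}(T)/T\to0$.*

*(iii) For any $m$, suppose every suboptimal action has gap at least $\delta$ on the support of $X$. If $\nu_j=1$ and $2\omega<\delta$, then $\operatorname{Reg}(T)/T\to0$ almost surely, and $\mathbb E\operatorname{Reg}(T)\le CT^\beta B_T^{1-\beta}$ for some $\beta<1$.*

*Proof.* The floors are $\ell_j=\mu_j+\operatorname{ess\,inf}\xi$, so $\operatorname{Reg}(T)=\sum_{t\le T}\Gamma_t$. In case (iii) this sum is at most $Z_T$. ∎

The noise may be much larger than the gap. With uniform contexts and nonzero noise, Theorem 3.2 shows that the total squared error of the networks grows linearly while the regret does not.

*Remark 3.7.* The greedy samples are essential. Take $m=1$, uniform contexts, two constant means at distance $\delta$, and noise uniform on an interval longer than $\delta$. Suppose $B_T\to\infty$ and the networks are trained only on exploration rounds. With probability tending to 1, the four endpoints of the two cells containing $X_t$ are samples, and their noise values are independent of their positions. With a fixed positive probability, both rewards of the worse action exceed both rewards of the better one. So the regret is linear.

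*Remark 3.8.* For $m=1$, Theorem 3.1 also holds for the predictor that returns the value at the nearest vertex. The proof uses only that a prediction lies between the vertex values of its cell, and that $\Lambda\ge\eta$ at regular plays. Here $\Lambda\ge1/2$, and the proof of the theorem has $\eta\le1/2$.

## 4 A Two-Action Example

Consider the problem of Theorem 3.3. If $h<\tau$, the sure action is optimal and $\operatorname{Reg}(T)=(\tau-h)N_2(T)$. So

$$
\mathbb E\operatorname{Reg}(T)=\begin{cases}\Theta\big(T^{1-p(1-\beta)}\big),&0<p<1,\\ \Theta\big(T^\beta(\ln T)^{1-\beta}\big),&p=1,\\ \Theta(T^\beta),&p>1.\end{cases}
$$

For $p<1$ this exceeds the direct cost $T^{1-p}$ of exploration by the factor $T^{p\beta}$. A lucky exploration sample reopens a cell, and many greedy plays are needed to close it again.

For $\tau=1/2$ and $h=1/4$, the equation $\det(I-A(\beta))=0$ reads

$$
2^\beta\big(\beta+\tfrac12\big)^2=\tfrac{\beta}{2}+\tfrac58 ,
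$$

so $\beta\approx0.29$. Cube root exploration has regret exponent about $0.76$, while $\epsilon_t=1/t$ has exponent about $0.29$.

If $h>\tau$, the same theorem shows that the optimal action is played $o(T)$ times on average. For every $p>0$, the policy comes to prefer a sure reward of $0.01$ to a $99\%$ chance of reward 1.

## 5 Summary

Theorems 3.1 and 3.2 show that Deep Epsilon Greedy can converge while its networks do not. The limit is the maximin policy, which is optimal under common bounded noise (Corollary 3.6). Theorem 3.3 gives an exact rate, and Theorem 3.4 shows that Gaussian noise prevents convergence under every schedule.

Our convergence statements concern time averages. The exponent in Lemma 3.5 is close to 1 when $m$ is large or low rewards are rare, and Theorems 3.3 and 3.4 are proved only for $m=1$. The proofs use that the network does not overshoot its data. They do not cover the minimum norm interpolants with spikes studied by Joshi et al. (2023), or networks trained by gradient descent.

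## Appendix

*Proof of Theorem 3.2.* Suppose action $j$ is played in round $s\le T$ and splits the cell $S_s$. Given the past, $X_s$ and $I_s$, the new network is a known function plus $Y_s^j$ times a tent. The tent has average $1/(m+1)$ on $S_s$. So, conditionally,

$$
\mathbb E\int_{S_s}(\Phi_{j,s+1}-\mu_j)^2\ge\sigma^2\int\operatorname{tent}_{S_s,X_s}^2\ge\frac{\sigma^2|S_s|}{(m+1)^2}.
$$

Charge this error to each round $t\in(s,s+T]$ for which none of $X_{s+1},\dots,X_{t-1}$ lies in $S_s$. In such a round $\Phi_{j,t}=\Phi_{j,s+1}$ on $S_s$.

The cells charged to a fixed round $t$ have disjoint interiors. Indeed, overlapping cells are nested, and $S_{s'}\subset S_s$ with $s<s'<t$ would give $X_{s'}\in S_s$. Future contexts are independent of the first $s$ rounds, so the expected number of rounds charged is $(1-(1-|S_s|)^T)/|S_s|$. Hence the sum in the theorem is at least

$$
\frac{\sigma^2}{(m+1)^2}\ \mathbb E\sum_{s\le T,\ I_s=j}\big(1-e^{-T|S_s|}\big).
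$$

There are at most $n_0+mN_j(T)$ cells. So the expected number of plays with $|S_s|<1/(2mT)$ is at most $(n_0+\mathbb EN_j(T))/2$. Each other play contributes at least $1-e^{-1/(2m)}$ to the last sum. ∎

*Proof of Theorem 3.3.* The entries of $A(s)$ are positive, continuous and strictly decreasing in $s$. At $s=0$ both row sums exceed 1. At $s=1$ one row sum is 1 and the other is smaller. By Perron–Frobenius, $\beta$ exists and is unique, and $A(\beta)\phi=\phi$ for a positive vector $\phi=(\phi_1,\phi_2)$. The second row reads $(1+\beta-2h)\phi_2=(2-2h)\phi_1$, so $\phi_2>\phi_1$. Put $\phi_0=0$.

We have $\Phi_{1,t}\equiv\tau$. Below, cells belong to action 2. The *type* $k(S)$ of a cell is its number of endpoints with value 1. Up to null sets, action 2 is greedy on all of a type 2 cell and on none of a type 0 cell. In a type 1 cell it is greedy on the fraction $1-\tau$ next to the endpoint with value 1.

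Let $W_t=\sum_S\phi_{k(S)}|S|^\beta$ after round $t$, and let $w_t=\mathbb EW_t$. The two rows of $A(\beta)\phi=\phi$ say that a greedy split of a given cell leaves $W$ unchanged in expectation.

An exploration split is uniform in its cell. For a cell of type $k$ it changes $W$ by $d_k|S|^\beta$ in expectation, where $d_2=0$, $d_0=2h\phi_1/(1+\beta)$, and $d_1=\int_0^1\psi$ with

$$
\psi(u)=h\phi_2u^\beta+h\phi_1(1-u)^\beta+(1-h)\phi_1u^\beta-\phi_1 .
$$

The function $\psi$ is concave, has mean zero on $(0,1-\tau)$, and satisfies $\psi(1)=h(\phi_2-\phi_1)>0$. So it is positive on $[1-\tau,1]$, and $d_1>0$. Summing over the cells before round $t$,

$$
w_t-w_{t-1}=\frac{\epsilon_t}2\,\mathbb E\sum_Sd_{k(S)}|S|^{1+\beta}\ \ge0.\tag{6}
$$

*Upper bound.* A fixed interval of length $y\le1$ contains no exploration sample of action 2 before round $t$ with probability at most $e^{1-yB_t/2}$. So the cell $S(x)$ containing a point $x$ has $\mathbb E|S(x)|\le C/B_t$. By Jensen's inequality,

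$$
\mathbb E\sum_S|S|^{1+\beta}=\int_0^1\mathbb E|S(x)|^\beta dx\le CB_t^{-\beta}.
$$

Now (6) gives $w_T\le CB_T^{1-\beta}$.

Let $V_T(v)$ count the splits, up to round $T$, of cells of length at least $v$. Consider

$$
\Psi=\sum_S\phi_{k(S)}\min(1,2|S|/v)^\beta\le(2/v)^\beta W.
$$

For a child of relative length $\lambda$, the factor $\min(1,2|S|/v)^\beta$ is at least $\lambda^\beta$ times that of its parent. So a greedy split does not lower $\Psi$ in expectation. If the parent has length at least $v$, the ratio is at least $\min(1,2\lambda)^\beta>\lambda^\beta$. The expected gain is then at least a positive constant depending only on $h$ and $\tau$. An exploration split lowers $\Psi$ by at most $\phi_2$. Therefore

$$
\mathbb EV_T(v)\le C\big(v^{-\beta}B_T^{1-\beta}+B_T\big).\tag{7}
$$

Write $\bar N_T=1+\mathbb EN_2(T)$ for the expected number of cells. The expected number of plays in cells shorter than $v=1/(2T)$ is at most $\bar N_T/2$. With (7), this gives $\bar N_T\le CT^\beta B_T^{1-\beta}$.

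*Lower bound.* Let $\mathcal L_t$ be the expected total length of the cells of types 1 and 2 before round $t$. Action 2 is played in round $t$ with probability at least $(1-\tau)\mathcal L_t/2$. Hence

$$
\sum_{t\le T}\mathcal L_t\le C\bar N_T=o(T).\tag{8}
$$

Each cell shorter than $v\le1$ is contained in a cell shorter than $v$ whose parent has length at least $v$. So before round $t$ such cells have total length at most $2vV_t(v)$. Take $v=\gamma/B_t$ with a small constant $\gamma$. By (7), this length has expectation at most $C(\gamma^{1-\beta}+\gamma)\le1/4$.

If $\mathcal L_t\le1/4$, the type 0 cells of length at least $\gamma/B_t$ therefore have expected total length at least $1/2$. Then (6) gives $w_t-w_{t-1}\ge c\,\epsilon_tB_t^{-\beta}$. By (8), this applies to at least half the rounds in every late block $(2^i,2^{i+1}]$. Within a block, $\epsilon_tB_t^{-\beta}$ varies by a bounded factor. So

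$$
w_T\ge c\sum_{t\le T/2}\epsilon_tB_t^{-\beta}-C\ge c'B_T^{1-\beta}-C' .
$$

Since also $w_T\ge w_0>0$, we get $w_T\ge cB_T^{1-\beta}$ for all $T$.

Hölder's inequality, applied to the sum over cells and then to the expectation, gives $w_{t-1}\le\phi_2\bar N_T^{1-\beta}\mathcal L_t^\beta$ for $t\le T$. Solve for $\mathcal L_t$, sum over $T/2<t\le T$, and use (8):

$$
\bar N_T\ge c\,T\,B_T^{(1-\beta)/\beta}\,\bar N_T^{1-1/\beta}.
$$

Thus $\bar N_T\ge cT^\beta B_T^{1-\beta}$. ∎

*Proof of Theorem 3.4.* Let $a$ be the best action on $J$. We show that another action is played in a fixed fraction of the intervals of length $C/T$.

Choose $\gamma\in(0,1/16]$ with $(1+8\gamma)^\alpha\le5/4$, and set $z_k=(2k\ln2/(3\kappa))^{1/\alpha}$. Then

$$
\mathbb P(\xi<-z_k)=2^{-2k/3+o(k)},\qquad \mathbb P\big(\xi<-(1+8\gamma)z_k\big)\ge2^{-5k/6+o(k)}.\tag{9}
$$

Let $k_0$ be a large constant, let $T$ be large compared with $2^{k_0}$, and fix $x\in(0,1)$. Define

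$$
r_k=2^k/T,\qquad J_k=(x,x+r_k],\qquad t_k=\lfloor T/k\rfloor .
$$

Let $k_1$ be the least $k\ge k_0$ with $1\in J_k$. Then $k_1\le1+\log_2T$. All error terms below are uniform in $x$, $T$ and the schedule.

*Step 1: the rival networks are not too low near $x$.* Call round $t\le T$ a *$b$-record* if it splits the $b$-cell $[u,w]$ with $u\le x<w$. The endpoints of this cell are always initial vertices or contexts of $b$-records. The record contexts to the left of $x$ increase with time, and those to the right decrease.

We use the first moment bound for monotone subsequences (Hammersley, 1972). Let $n=\lceil2^{k/2+2}\rceil$. The contexts in a given interval of length $r_k$ contain an increasing subsequence of length $n$ with probability at most

$$
\binom Tn\frac{r_k^n}{n!}\le\Big(\frac{e^22^k}{n^2}\Big)^n\le2^{-n},
$$

and the same holds for decreasing subsequences.

Whether round $t$ is a record is decided before $\xi_t$ is seen. Take a union bound over the first $2n$ records of each action within distance $r_k$ of $x$. The probability that some record within that distance has $\xi_t<-z_k$ is at most

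$$
K\big(2^{1-n}+2n\,\mathbb P(\xi<-z_k)\big)\le2^{-k/6+o(k)} .
$$

Let $\mathcal R$ be the event that this happens for no $k\ge k_0$. For large $k_0$, $\mathbb P(\mathcal R)\ge3/4$.

On $\mathcal R$, let $k\ge k_0$ and suppose that before some round $t\le T$ an action $b$ has a vertex in $J_{k+1}$ and none in $J_k$. Then $J_k$ lies in the cell $[u,w]$ above, with $w\in J_{k+1}$ and $\Phi_{b,t}(w)\ge-z_{k+1}$. If $x-u\le r_{k+1}$, the same bound holds at $u$. Otherwise $r_{k+i}<x-u\le r_{k+i+1}$ for some $i\ge1$. In that case $\Phi_{b,t}(u)\ge-z_{k+i+1}$, and the interpolation weight of $u$ on $J_k$ is at most $r_{k+1}/r_{k+i}=2^{1-i}$. In both cases,

$$
\Phi_{b,t}\ge-z_{k+1}-\sup_{i\ge1}2^{1-i}(z_{k+i+1}-z_{k+1})\ge-(1+\gamma)z_k\quad\text{on }J_k.\tag{10}
$$

The last inequality holds for large $k_0$, since $z_k$ is a constant times $k^{1/\alpha}$.

*Step 2: lower noise values occur at every scale.* For $k_0\le k<k_1$, divide $J_k$ into $2^k$ boxes of length $1/T$. Call a box a *trap* if the following hold.

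- Exactly three of $X_1,\dots,X_T$ fall in it, at rounds $s<s'<t$ in $(t_{k+1},t_k]$.
- The relative positions of $X_s$, $X_{s'}$, $X_t$ in the box lie in $(0,\gamma)$, $(\tfrac12,1)$, $(\gamma,2\gamma)$ respectively.
- $\xi_s<-(1+8\gamma)z_k$, $\ \xi_{s'}\le0$ and $\rho_t\ne a$.

This event does not depend on the actions played. Let $l=t_k-t_{k+1}\ge T/(4k^2)$. A given box is a trap with probability

$$
\pi=\binom l3T^{-3}\Big(1-\frac1T\Big)^{T-3}g,
$$

where

$$
g=\frac{\gamma^2}2\,\mathbb P\big(\xi<-(1+8\gamma)z_k\big)\,\mathbb P(\xi\le0)\Big(1-\frac1K\Big).
$$

By (9), the expected number of traps is $2^k\pi\ge2^{k/6+o(k)}$. Two given boxes are both traps with probability

$$
\binom l3\binom{l-3}3T^{-6}\Big(1-\frac2T\Big)^{T-6}g^2\le\pi^2\Big(1-\frac1T\Big)^{-6}.
$$

By Chebyshev's inequality, $J_k$ has no trap with probability at most $2^{-k/6+o(k)}+O(1/T)$. Sum over the $O(\ln T)$ values of $k$. For large $k_0$ and $T$, with probability at least $1/2$ the event $\mathcal R$ holds and every such $J_k$ has a trap. We work on this event.

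*Step 3: descent through the scales.* Let $\mathcal E_k$ be the statement that, after round $t_k$, some action other than $a$ has a vertex in $J_k$. Since 1 is a vertex for every action, $\mathcal E_{k_1}$ holds.

Suppose that $k_0\le k<k_1$, that $\mathcal E_{k+1}$ holds with action $b$, and that $\mathcal E_k$ fails. Then $J_k$ contains no initial vertex, and action $a$ was played at every context in $J_k$ up to round $t_k$. Take a trap in $J_k$, with rounds $s<s'<t$. In round $t$ the $a$-cell of $X_t$ is $[X_s,X_{s'}]$, and the interpolation weight of $X_{s'}$ is at most $4\gamma$. Therefore

$$
\Phi_{a,t}(X_t)\le1-(1-4\gamma)(1+8\gamma)z_k\le1-(1+2\gamma)z_k<-(1+\gamma)z_k\le\Phi_{b,t}(X_t),
$$

where we used (10) and took $k_0$ so large that $\gamma z_{k_0}>1$. So $a$ is not the greedy action. Since also $\rho_t\ne a$, we get $I_t\ne a$, a contradiction. By induction, $\mathcal E_{k_0}$ holds.

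Thus $\mathbb P(\mathcal E_{k_0})\ge1/2$ for every $x$. The interval $J$ contains $2^{-k_0}|J|T-O(1)$ disjoint intervals $(x,x+r_{k_0}]$ with no initial vertex. In each of them, an action other than $a$ is played by round $T$ with probability at least $1/2$. So

$$
\mathbb E\operatorname{Reg}(T)\ge2^{-k_0-1}\delta|J|\,T-O(1).\qquad∎
$$
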